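# DR-Submodular Maximization over Arbitrary Convex Sets: Stochastic Biased Gradients Match Exact and Quantum Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether there is any convex constraint on which exact or quantum access to a DR-submodular function gives a better approximation ratio than stochastic gradients with a small bias. Up to an arbitrarily small normalized additive error, there is none. For every $\epsilon>0$ there is a constant $K$ with the following property. Any algorithm that makes $T$ exact queries, classical or quantum, can be converted into an algorithm that uses $O(T^K)$ classical stochastic gradients, tolerates an adversarial bias of $1/K$ times the Lipschitz constant, and loses only $\epsilon$. The constant $K$ depends on neither the dimension nor the feasible set. The conversion is black-box and assumes no robustness of the original algorithm. For classical algorithms with a projection oracle, it preserves polynomial running time. Its main ingredient is a regularity lemma for convex subsets of the cube. Convexity is necessary: on some non-convex sets, any relative bias much larger than $\sqrt{\log d/d}$ lowers the ratio attainable with polynomially many queries from $1/6$ to an arbitrarily small constant.

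## 1 INTRODUCTION

The worst-case approximability of continuous DR-submodular maximization is now known for the main classes of constraints. Monotone functions admit the ratio $1-1/e$ (Bian et al., 2017). For non-monotone functions on general convex sets, the optimal ratio is $(1-\min_{x\in\mathcal C}\|x\|_\infty)/4$ (Du, 2022; Mualem & Feldman, 2023). For down-closed sets, Aggarwal & Lu (2026) obtained $4/9$, Aggarwal & Du (2026) obtained $2\sqrt3-3$, and Chen et al. (2027) characterized the exact threshold. A particular feasible set may allow a much better ratio than its class does. For most sets, neither this ratio nor an algorithm attaining it is known.

Chen et al. (2026) studied how the guarantees depend on the oracle. They extended the Lyapunov framework to stochastic gradients with a bias $b$. For Frank–Wolfe variants in four settings, the bias contributes an error of order $\sqrt D\,\|b\|_2$, where $\sqrt D$ is the diameter of the feasible set. They also showed that quantum value queries can replace the gradients in these algorithms. Jiang et al. (2026) proved that quantum queries do not improve the thresholds $1/2$ and $1-1/e$ for unconstrained and cardinality-constrained set functions. Bhawalkar et al. (2025) gave a black-box reduction for persistent random noise, which requires a base algorithm that is already robust. In the other direction, a vanishing adversarial error in function *values* can rule out every constant ratio (Hassidim & Singer, 2017).

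In the summary table of Chen et al. (2026), the ratio changes with the constraint but never with the oracle. This could be a special feature of Frank–Wolfe methods. An arbitrary exact algorithm may enumerate local configurations, compute higher derivatives, or query in superposition. A bias, meanwhile, does not average out, and a constant relative bias can erase a constant fraction of the coordinates of every gradient. We therefore ask:

> *Is there a convex set on which exact or quantum queries achieve a ratio that stochastic gradients with a small relative bias cannot achieve?*

Table 1: Guarantees under biased gradients. The relative bias is $\|b\|_2/L_0$, where $L_0$ is the Lipschitz constant.

| Feasible set | Ratio to be matched | Effect of relative bias | Reference |
|---|---|---|---|
| Four convex settings | Ratios of specific Frank–Wolfe variants | Additive loss linear in the bias | Chen et al. (2026) |
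| Every convex set | Any ratio attained with $T$ exact classical or quantum queries | Loss $\epsilon$ at bias $1/K(\epsilon)$, with $O(T^{K(\epsilon)})$ gradients | Thms. 1 and 2 |
| Certain non-convex sets | $1/6$, with polynomially many queries | Arbitrarily small ratio at bias $\gg\sqrt{\log d/d}$ | Thm. 3 |

**Contribution.** We answer the question negatively and show that the answer depends on convexity.

- We give a black-box reduction that makes every algorithm, on every convex set, robust to noise and bias. Both the tolerated bias and the query overhead are independent of the dimension.
- We obtain a converse to the quantum result of Chen et al. (2026). At any fixed normalized accuracy, quantum zero-order algorithms are at most polynomially better than classical first-order algorithms, with no factor depending on the dimension.
- We construct non-convex sets on which no such robustness theorem holds.

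The proof draws on several earlier ideas. Lemma 3 uses the energy increment behind strong regularity lemmas (Alon et al., 2000; Lovász & Szegedy, 2007). Lemma 4 adapts the logarithmic cutoff of Vondrák (2013), under an approximate form of the first-order balance condition of Chen et al. (2027). The forecast update is the boosting step used for simulation and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). The conclusion resembles the theorem that testable graph properties are tolerantly testable (Fischer & Newman, 2007), and our constant is likewise of tower type.

**Organization.** Section 2 defines the model. Section 3 presents the reduction. Section 4 gives its Euclidean and quantum consequences and the non-convex counterexample. Section 5 concludes.

## 2 PRELIMINARY

This section fixes the function classes and the two kinds of oracle. Its lemmas are proved in Appendix A.

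**DR-submodular Functions.** A $C^1$ function on $[0,1]^d$ is DR-submodular if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. Such a function is concave along nonnegative directions.

Let $\mu$ be a positive probability vector on $[d]$. We write
$$\langle x,y\rangle=\sum_i\mu_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \nabla_\mu F=(\partial_iF/\mu_i)_i .$$
The symbols $\nabla,\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ keep their unweighted meanings.

Let $\mathcal F_\mu$ be the class of $C^1$ DR-submodular functions $F:[0,1]^d\to[0,1]$ with $\|\nabla_\mu F\|\le1$. Let $\mathcal F_\mu^\kappa$ consist of those members for which $\nabla_\mu F$ is $\kappa$-Lipschitz in $\|\cdot\|$. We use the same notation for positive weights that do not sum to one.

A linear map is *admissible* if it has nonnegative entries, maps the cube into the cube, and is a contraction for the relevant weighted norms. Both classes are preserved by convex combinations and by composition with admissible maps.

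Averaging in one direction gives all the smoothness that we need.

**Lemma 1.** *For $F\in\mathcal F_\mu$ and $\epsilon\in(0,1)$, put $\tilde F(x)=\int_0^1F((1-\epsilon)x+\epsilon s\mathbf 1)\,ds$. Then $\tilde F\in\mathcal F_\mu$, $|\tilde F-F|\le\epsilon$, and*
$$\|\nabla\tilde F(x)-\nabla\tilde F(x')\|_1\le\tfrac2\epsilon\|x-x'\|_\infty. \tag{1}$$

**Problem Setting.** The feasible set $\mathcal C\subseteq[0,1]^d$ is nonempty and compact. It is convex except in Section 4.3. We write $\mathrm{OPT}=F(x^*)=\max_{\mathcal C}F$. Projections and distances to $\mathcal C$ refer to $\|\cdot\|$. Queries are allowed throughout the cube.

**Gradient Setting.** A query at $x$ returns $g=\nabla_\mu F(x)+b+n$. The bias $b$ may depend on $x$ and on the whole history. The bounds below are known to the algorithm.

**Assumption 1** (bounded bias)**.** $\|b\|\le\eta$.

**Assumption 2** (bounded noise)**.** Conditionally on the history and the query, $\mathbb E n=0$ and $\mathbb E\|n\|^2\le\sigma^2$.

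Chen et al. (2026) state a bound on only the first moment of the noise. That is insufficient here: the oracle could return $\nabla_\mu F/\delta$ with an arbitrarily small probability $\delta$, and zero otherwise.

**Exact Algorithms.** An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. Exact values, rounded values and derivatives are examples. A local quantum oracle has the form $\sum_x|x\rangle\langle x|\otimes U_{F,x}$, where $x$ ranges over a finite set and the unitary $U_{F,x}$ depends locally on $F$.

For $\alpha\in[0,1]$ and $\rho\ge0$, an *$(\alpha,\rho)$-algorithm* $\mathcal A$ for a class makes $T\ge2$ queries to a local oracle. On every member of the class, it returns $X\in\mathcal C$ with $\mathbb EF(X)\ge\alpha\,\mathrm{OPT}-\rho$.

The *trace distribution* $\lambda_G$ of $\mathcal A$ on a function $G$ is sampled as follows. Choose $j\in\{1,\dots,T+1\}$ uniformly and run $\mathcal A$ on $G$. Return its $j$-th query point if $j\le T$, and its output otherwise. In the quantum case, the query point is obtained by measuring the address register.

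**Lemma 2.** *Let $G,G'$ be $[0,1]$-valued inputs of $\mathcal A$ that agree near every point outside a measurable set $B$. The output $X'$ of $\mathcal A$ on $G'$ satisfies*
$$\mathbb EG'(X')\le\max_{\mathcal C}G+2(T+1)\sqrt{\lambda_G(B)}.$$

## 3 LYAPUNOV-BASED REDUCTION TO STOCHASTIC BIASED GRADIENTS

The reduction never runs $\mathcal A$ on $F$. It runs $\mathcal A$ on explicit polynomials and records where it queries. Unless a good solution is already available, these points or the gradients of $F$ indicate how to improve a forecast of $x^*$. The lemmas of this section are proved in Appendix B. Throughout, $1/\epsilon\ge2$ is an integer.

### 3.1 Regular Partitions and Surrogate Functions

A *step vector* of a partition of $[d]$ is a vector of the cube that is constant on each part. For a partition $\mathcal P_t$, let $\Pi_t$ replace the entries in each part by their $\mu$-weighted average.

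Averaging usually destroys feasibility. The next lemma shows that every convex set, however asymmetric, is nearly preserved by averaging over a suitable random partition of bounded size.

**Lemma 3** (regularity of convex sets)**.** *Let $\ell=\epsilon^{-2}$. For every $k_0$ there is $k=k(\epsilon,k_0)$ with the following property. For every $d$, $\mu$ and convex $\mathcal C$, each partition $\mathcal P_0$ with at most $k_0$ parts has successive refinements $\mathcal P_1,\dots,\mathcal P_\ell$, with at most $k$ parts, such that*
$$\frac1\ell\sum_{t=0}^{\ell-1}\operatorname{dist}(\Pi_tx,\mathcal C)\le3\epsilon\qquad\text{for all }x\in\mathcal C. \tag{2}$$
*They can be computed with $O_{\epsilon,k_0}(1)$ projections onto $\mathcal C$.*

The second tool works in bounded dimension. It turns approximate agreement of gradients into exact agreement with a polynomial from a finite list. Define
$$R(s)=\tfrac14+\tfrac s4-\tfrac{s^2}{32}\qquad(0\le s\le2).$$

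**Lemma 4** (flattening)**.** *For every $\epsilon$, $n_0$ and $\nu_0\in(0,1]$, there are $r\in(0,1)$, $\kappa<\infty$ and a finite list $\mathcal G$ of rational polynomials with the following property.*

*Let $|I|\le n_0$, and let $\nu_j\ge\nu_0$ $(j\in I)$ be weights with sum at most $2$. Let $P$ be $\nu$-weighted averaging over a partition of $I$. Suppose that $J\in\mathcal F_\nu$, that $\nabla J$ is $(2/\epsilon)$-Lipschitz in $\|\cdot\|_2$, and that*
$$\|\nabla(J-J\circ P)(y)\|_2\le r\qquad\text{whenever }y=Py. \tag{3}$$
*Then there are $\hat J\in\mathcal F_\nu^\kappa$ and $\Gamma\in\mathcal G$ such that $|\hat J-J|\le\epsilon$ and*
$$\hat J(y)=(1-\epsilon)\Gamma(Py)+\epsilon R\Big(\sum_j\nu_jy_j\Big)\qquad\text{whenever }\|y-Py\|_2\le r. \tag{4}$$
*If $J$ is monotone, so is $\hat J$.*

### 3.2 DR-submodular Maximization over an Arbitrary Convex Set

Let $V=\{0,\epsilon,2\epsilon,\dots,1\}$ and $M=|V|/\epsilon^2$. Take $k$ from Lemma 3 with $k_0=M^{|V|}$, and set
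$$\tau=\epsilon^2/k,\qquad n_0=k|V|,\qquad \nu_0=\tau/M .$$
Take $r,\kappa,\mathcal G$ from Lemma 4. Finally, choose
$$\gamma<\frac{\epsilon\nu_0r}{3n_0}\quad\text{with }1/\gamma\text{ an integer},\qquad H=\frac2{\gamma^2}+1. \tag{5}$$
All of these parameters depend only on $\epsilon$.

A *forecast* is a matrix $p=(p_{ia})_{i\in[d],a\in V}$ whose rows are probability vectors. To each forecast we attach the following objects.

- **A rounded forecast $q$.** Its entries are positive multiples of $1/M$, and $q\ge(1-\epsilon^2)p$. To construct it, start from $(\lfloor M(1-\epsilon^2)p_{ia}\rfloor+1)/M$ and add the missing mass of each row to its first entry.
- **Partitions.** The partition $\mathcal P_0$ groups the coordinates with equal rows of $q$. Lemma 3 gives $\mathcal P_1,\dots,\mathcal P_\ell$. Let $\mathcal W$ be the set of step vectors of $\mathcal P_\ell$ whose entries are multiples of $\gamma$.
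- **Surrogates.** For $t<\ell$, $c\in\mathcal P_t$ and $a\in V$, put $(\bar A_tx)_{ca}=\sum_{i\in c}\mu_ix_i/(\mu(c)+\tau)$. A surrogate is a function
$$G(x)=\frac{1-\epsilon}{\ell}\sum_{t<\ell}\Gamma_t(\bar A_tx)+\epsilon R(\langle\mathbf 1,x\rangle), \tag{6}$$
where $\Gamma_t\in\mathcal G$ has $|\mathcal P_t||V|$ variables. There are $O_\epsilon(1)$ surrogates, and evaluating them requires no access to $F$.

One query gives a sample of $\nabla_\mu\tilde F(w)$: draw $s\in[0,1]$ uniformly, query at $(1-\epsilon)w+\epsilon s\mathbf 1$, and multiply the answer by $1-\epsilon$. For $\eta\le1$, this sample has bias at most $\eta$ and second moment at most $4(1+\sigma^2)$.

---

**Algorithm 1** Branching Forecast Search

1. Start from the uniform forecast. For $H$ generations, expand every forecast $p$ of the current generation as follows.

   (a) Record $\operatorname{proj}_{\mathcal C}(w)$ as a *candidate* for every $w\in\mathcal W$.

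   (b) Form a list of *probes* consisting of:
   - the vector $\mathbf 1$;
   - for each $w\in\mathcal W$, the mean of $N_1=\lceil16(1+\sigma^2)H/(\epsilon\gamma^2)\rceil$ samples of $\nabla_\mu\tilde F(w)$, projected onto the unit ball;
   - for each surrogate $G$, $N_2=4(T+1)^2H/\epsilon^3$ independent samples from $\lambda_G$.

   (c) Create a child for each probe $u$, each part $c$ of each $\mathcal P_t$, each $a\in V$, and each sign. To obtain it, add $\pm\gamma u_i$ to $p_{ia}$ for all $i\in c$, and project every row onto the probability simplex.

2. Let $N$ be the number of candidates. For each candidate $x$, average $\lceil4(1+\sigma^2)N/\epsilon^3\rceil$ samples of $\langle g(sx),x\rangle$, each with a fresh uniform $s\in[0,1]$. Return a candidate with the largest average.

---

Some surrogates may violate the promise of $\mathcal A$. We discard any run that exceeds the budget of $\mathcal A$ or fails to produce a point of the cube. Every probe then has norm at most one.

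Let $\phi$ be the forecast whose $i$-th row puts all its mass on $\epsilon\lfloor x_i^*/\epsilon\rfloor$. It is used only in the analysis.

**Definition 1** (Lyapunov function)**.** *For a forecast $p$, define*
$$\Phi(p)=\sum_{i,a}\mu_i(p_{ia}-\phi_{ia})^2\in[0,2],\qquad s_{ca}(u)=\sum_{i\in c}\mu_iu_i(\phi_{ia}-p_{ia}).$$
*A vector $u$ is informative at $p$ if $|s_{ca}(u)|>\gamma$ for some $a\in V$ and some part $c$ of some $\mathcal P_t$.*

**Lemma 5** (progress)**.** *Let $\mathcal A$ be an $(\alpha,\rho)$-algorithm for $\mathcal F_\mu^\kappa$, let $F\in\mathcal F_\mu$, and let $\eta\le\gamma/2$. Suppose that every candidate $x$ recorded at $p$ has $F(x)<\alpha\,\mathrm{OPT}-\rho-14\epsilon$. Then, conditionally on the preceding history, some probe at $p$ is informative with probability at least $1-\epsilon/H$.*

**Theorem 1.** *For every $\epsilon>0$ there is $K=K(\epsilon)$ such that the following holds for all $d$, $\mu$ and convex $\mathcal C$. Let $\mathcal A$ be a classical or quantum $T$-query $(\alpha,\rho)$-algorithm for $\mathcal F_\mu^K$. Then there is an algorithm that makes at most $(1+\sigma^2)T^K$ classical queries to a stochastic gradient oracle with bias $\eta\le1/K$, and returns $X\in\mathcal C$ with*
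$$\mathbb EF(X)\ge\alpha\,\mathrm{OPT}-\rho-\epsilon\qquad\text{for every }F\in\mathcal F_\mu .$$
*It also uses at most $T^K$ projections, $T^K$ runs of $\mathcal A$ on explicit polynomials, and $(1+\sigma^2)T^K\operatorname{poly}(d)$ arithmetic operations. The same statement holds with both classes restricted to monotone functions.*

*Proof.* We show that Algorithm 1 loses at most $20\epsilon$. Rescaling $\epsilon$ then gives the statement.

Call a candidate *good* if its value is at least $\alpha\,\mathrm{OPT}-\rho-14\epsilon$. Suppose that a probe $u$ is informative at $p$. Projection onto the simplex does not increase the distance to a row of $\phi$. Hence the child $p'$ with the corresponding $c$, $a$ and sign satisfies
$$\Phi(p')\le\Phi(p)-2\gamma|s_{ca}(u)|+\gamma^2\le\Phi(p)-\gamma^2 .$$
Follow such children from the root until a good candidate appears. Since $H\gamma^2>2$, there cannot be $H$ consecutive decreases. By Lemma 5, a good candidate is therefore recorded with probability at least $1-\epsilon$.

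In Step 2, each sample has conditional mean within $\eta\le\epsilon$ of $F(x)-F(\mathbf 0)$, and second moment at most $4(1+\sigma^2)$. Apply Chebyshev's inequality to the martingale of centered samples, and take a union bound. With probability at least $1-\epsilon$, all $N$ averages are within $2\epsilon$ of their targets, so the selection loses at most $4\epsilon$. As $0\le F\le1$, the total expected loss is at most $14\epsilon+4\epsilon+2\epsilon$.

Each forecast has $O_\epsilon(T^2)$ children and $O_\epsilon(1)$ candidates. Thus $N=O_\epsilon(T^{2H})$. Since $T\ge2$, all resource bounds follow for a sufficiently large $K\ge\max\{\kappa,2/\gamma\}$. If $F$ is monotone, the proof of Lemma 5 uses the guarantee of $\mathcal A$ only on monotone functions. $\square$

## 4 APPLICATIONS AND LIMITS OF THE REDUCTION

We first restate the reduction in Euclidean terms and apply it to quantum algorithms. We then remove convexity. Proofs are in Appendix C.

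### 4.1 Euclidean Bias and Noise

In this subsection the oracle returns $\nabla F+b+n$, with conditionally centered noise and $\mathbb E\|n\|_2^2\le\sigma^2$. Put
$$D_1=\max\Big\{1,\max_{x,y\in\mathcal C}\|x-y\|_1\Big\}\le d.$$
For a polytope with $0/1$ vertices and more than one point, $D_1$ equals the parameter $D$ of Chen et al. (2026).

**Theorem 2.** *For all $\epsilon>0$ and $\zeta\in(0,1/2]$ there is $K$ with the following property. Let $\mathcal C$ be convex. Suppose that it admits a classical or quantum $T$-query $(\alpha,1/K)$-algorithm for the $[0,1]$-valued DR-submodular functions that are $1$-Lipschitz and $K$-smooth in the Euclidean norm. Let $F$ be nonnegative, $C^1$ and DR-submodular.*

*(a) If $F$ is $L_0$-Lipschitz and $\|b\|_2\le L_0/K$, then $(1+\sigma^2/L_0^2)T^K$ gradient queries suffice for*
$$\mathbb EF(X)\ge\alpha\,\mathrm{OPT}-\epsilon L_0\sqrt{D_1}.$$

*(b) Suppose that a point $z\in\mathcal C\cap[\zeta,1-\zeta]^d$ and a positive bound $\Lambda\ge\mathrm{OPT}$ are given. If $\|b\|_2\le\Lambda/(K\sqrt d)$, then $(1+d\sigma^2/\Lambda^2)T^K$ gradient queries suffice for*
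$$\mathbb EF(X)\ge\alpha\,\mathrm{OPT}-\epsilon\Lambda.$$

*Both parts also hold within the class of monotone functions.*

Part (a) covers the bias condition $\|b\|_2\le m\|\nabla F\|_2+\eta_b$ of Chen et al. (2026) whenever $m+\eta_b/L_0\le1/K$.

Part (b) is a multiplicative guarantee once $\mathrm{OPT}$ is known within a constant factor. It applies to convex sets that have the largest element $\mathbf 1$ and contain a point $x^0$ with $\|x^0\|_\infty\le h<1$. Take $z=(\mathbf 1+x^0)/2$ and $\zeta=(1-h)/2$.

The relative bias in (a) must tend to zero with $\epsilon$. To see this, let $\mathcal C=\{x\in[0,1]^d:\sum_ix_i\le d/10\}$, and let $F(x)=\eta|U|^{-1/2}\sum_{i\in U}x_i$ for a random set $U$ of size $d/10$. For $\eta\le1$ we may take $L_0=1$. The oracle that always answers zero has bias $\eta$, and it limits every algorithm to expected value $\mathrm{OPT}/10$. Relative to the ratio $1-1/e$, the loss is at least $\eta\sqrt{D_1}/3$.

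### 4.2 Quantum Zero-Order Algorithms

Chen et al. (2026) replace each classical gradient by logarithmically many quantum value queries. Theorems 1 and 2 give the reverse comparison for every algorithm and every convex set.

Fix the normalized accuracy and the noise level. A guarantee attained with a constant, polylogarithmic, polynomial or subexponential number of quantum queries is then attained, up to that accuracy, with a number of classical stochastic biased gradients of the same type.

No quantum access to $F$ is used, because $\mathcal A$ runs only on known surrogates. These runs can be simulated classically without further queries, although the simulation may take exponential time.

### 4.3 Non-Convex Constraints

We return to the oracle of Section 2 with uniform $\mu$, so that $\eta$ is the relative bias.

**Theorem 3.** *Let $1/\omega\ge2$ be an integer. There is $\beta>0$ such that, for infinitely many $d$, some set $\mathcal C\subseteq\{0,1\}^d$ has the following properties.*

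*(a) A classical algorithm with $d^{O_\omega(1)}$ exact value queries has ratio $1/6$ for every nonnegative DR-submodular function.*

*(b) For every $\eta>0$ and every classical algorithm making at most $\omega^2\exp(\beta\eta^2d)$ gradient queries, there are $F\in\mathcal F_\mu$ and a noiseless oracle with bias at most $\eta$ such that*
$$\mathrm{OPT}\ge\omega/4\qquad\text{and}\qquad\mathbb EF(X)\le3\omega^2 .$$

When $\eta\gg\sqrt{\log d/d}$, part (b) limits polynomially many queries to the ratio $12\omega$. Already for $\omega=1/100$, this is a constant additive loss relative to part (a). Thus Theorem 1 is false without convexity.

## 5 CONCLUSION

We have shown that the tolerance to bias found by Chen et al. (2026) for Frank–Wolfe variants extends to every guarantee attainable on a convex set. Up to a small normalized additive loss, it can be achieved with polynomially many stochastic biased gradients relative to the original query count. Neither the overhead nor the tolerated relative bias depends on the dimension. On non-convex sets, a vanishing bias can be fatal.

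The reduction is not practical, since our $K(\epsilon)$ is a tower of height polynomial in $1/\epsilon$. We do not know whether the loss can always be made linear in the bias, or whether the exponent of $T$ can be made independent of $\epsilon$.

## REFERENCES

- V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
- C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- K. Bhawalkar, Y. Cai, Z. Feng, C. Liaw, and T. Lin. A unified approach to submodular maximization under noise. arXiv:2510.21128, 2025.
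- A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.
- S. Chen, X. Sun, W. Yang, J. Zhang, and Z. Zhao. DR-submodular maximization with stochastic biased gradients: Classical and quantum gradient algorithms. 2026.
- S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2027.
- D. Du. Lyapunov function approach for approximation algorithm design and analysis: With applications in submodular maximization. Preprint, 2022.
- E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.
- A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
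- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Y. Jiang, X. Sun, P. Yao, Z. Ye, J. Zhang, and Z. Zhang. Quantum submodular maximization. arXiv:2610.04560, 2026.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *GAFA*, 2007.
- L. Mualem and M. Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*, 2023.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

## A PROOFS FOR SECTION 2

*Proof of Lemma 1.* Membership in $\mathcal F_\mu$ is immediate. The bound $|\tilde F-F|\le\epsilon$ follows from $\|s\mathbf 1-x\|\le1$.

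The oscillation of $\partial_iF$ on the cube is $v_i=\partial_iF(\mathbf 0)-\partial_iF(\mathbf 1)$, and
$$\sum_iv_i=\langle\nabla_\mu F(\mathbf 0)-\nabla_\mu F(\mathbf 1),\mathbf 1\rangle\le2 .$$
Put $t=\|x-x'\|_\infty/\epsilon$. It suffices to show that $|\partial_i\tilde F(x)-\partial_i\tilde F(x')|\le tv_i$. This is clear for $t\ge1$.

For $t<1$, let $h(x,s)=\partial_iF((1-\epsilon)x+\epsilon s\mathbf 1)$. DR-submodularity gives $h(x,s+t)\le h(x',s)$ for $s\le1-t$. Hence
$$\int_0^1\big(h(x,s)-h(x',s)\big)\,ds\le\int_0^th(x,s)\,ds-\int_{1-t}^1h(x',s)\,ds\le tv_i .$$
Multiply by $1-\epsilon$, and exchange $x$ and $x'$ for the reverse inequality. $\square$

*Proof of Lemma 2.* Let $\lambda_j$ be the probability that the $j$-th point of the run on $G$ lies in $B$. Thus $\sum_{j\le T+1}\lambda_j=(T+1)\lambda_G(B)$.

Two classical runs with the same coins coincide until a query falls in $B$. Their output laws are therefore within total variation distance $\sum_{j\le T}\lambda_j$.

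For quantum runs we use the hybrid argument of Bennett et al. (1997). Defer all measurements. On the state preceding the $j$-th query of the run on $G$, the two oracles give results at distance at most $2\sqrt{\lambda_j}$. By telescoping, the final states, and hence the output laws, are within $2\sum_{j\le T}\sqrt{\lambda_j}$.

The output $X$ on $G$ satisfies $\mathbb EG'(X)\le\max_{\mathcal C}G+\lambda_{T+1}$. In both cases we obtain $\mathbb EG'(X')\le\max_{\mathcal C}G+2\sum_{j\le T+1}\sqrt{\lambda_j}$. Cauchy–Schwarz finishes the proof. $\square$

## B DETAILED PROOFS FOR SECTION 3

### B.1 Regular Partitions and Surrogate Functions

*Proof of Lemma 3.* Given $\mathcal P_t$, project onto $\mathcal C$ every step vector whose entries are multiples of $\epsilon^2$. Split the parts according to $\lfloor v_i/\epsilon^2\rfloor$, simultaneously for all the resulting projections $v$. This defines $\mathcal P_{t+1}$, and
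$$|\mathcal P_{t+1}|\le|\mathcal P_t|\,(1+\epsilon^{-2})^{(1+\epsilon^{-2})^{|\mathcal P_t|}}.$$

Fix $x\in\mathcal C$. Round $\Pi_tx$ down to multiples of $\epsilon^2$, obtaining $w$. Put $v=\operatorname{proj}_{\mathcal C}(w)$ and $\delta=\|v-w\|$. By construction, $\Pi_{t+1}w=w$ and $\|v-\Pi_{t+1}v\|\le\epsilon^2$.

Convexity of $\mathcal C$ gives $\langle x-v,v-w\rangle\ge0$. Since $\Pi_{t+1}$ is self-adjoint,
$$
\begin{aligned}
\delta^2\le\langle x-w,v-w\rangle
&=\langle\Pi_{t+1}x-w,v-w\rangle+\langle x-w,v-\Pi_{t+1}v\rangle\\
&\le\delta\,\|\Pi_{t+1}x-w\|+\epsilon^2 .
\end{aligned}
$$
Thus $\delta\le\|\Pi_{t+1}x-w\|+\epsilon$. As $\|w-\Pi_tx\|\le\epsilon^2$, it follows that
$$\operatorname{dist}(\Pi_tx,\mathcal C)\le\|\Pi_{t+1}x-\Pi_tx\|+\epsilon+2\epsilon^2 .$$
The increments $\Pi_{t+1}x-\Pi_tx$ are orthogonal, and their squared norms sum to at most $\|x\|^2\le1$. Their average norm is therefore at most $\ell^{-1/2}=\epsilon$. Since $\epsilon\le1/2$, this proves (2). $\square$

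*Proof of Lemma 4.* Implied constants depend only on $\epsilon,n_0,\nu_0$. Let $\theta\in(0,1)$ be chosen below, and put $r=\theta e^{-1/\theta}$.

**The finite list.** Consider the Bernstein polynomial $y\mapsto\mathbb EJ(Z/N)$, where the $Z_j\sim\operatorname{Bin}(N,y_j)$ are independent. Its second partial derivatives are nonnegative combinations of second differences of $J$, so they are nonpositive. Its $j$-th partial derivative is an average of $\partial_jJ$ over points at expected distance $O(N^{-1/2})$ from $y$. It is therefore within $O(N^{-1/2})$ of $J$ in $C^1$, uniformly over the permitted functions $J$.

Round its Bernstein coefficients, which lie in $[0,1]$, to multiples of $1/N'$. This changes each derivative of order at most two by at most $4N^2/N'$. Choosing $N$ and then $N'$ large gives a polynomial $\Gamma$ with
$$|\Gamma-J|\le r^2,\qquad\|\nabla\Gamma-\nabla J\|_2\le r^2,\qquad\partial_{jj'}\Gamma\le r^2 .$$
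Let $\mathcal G$ consist of all such degree-$N$ Bernstein polynomials in at most $n_0$ variables, with coefficients in $\{0,1/N',\dots,1\}$.

**The cutoff.** Put $\varrho(y)=\|y-Py\|_2$, $\bar\varrho=\max\{\varrho,r\}$ and $\Delta=J-\Gamma\circ P$. The function $J-J\circ P$ vanishes at $Py$, has gradient of norm at most $r$ there, and has an $O(1)$-Lipschitz gradient. Together with the bounds on $\Gamma$, this gives
$$|\Delta|=O(\bar\varrho^{\,2}),\qquad\|\nabla\Delta\|_2=O(\bar\varrho).$$

Fix a smooth function $h:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi=h(\theta\ln(\varrho/r))$, with $\chi=0$ at $\varrho=0$. Then $\chi=0$ for $\varrho\le r$ and $\chi=1$ for $\varrho\ge\theta$. In between,
$$\|\nabla\chi\|_2=O(\theta/\varrho),\qquad|\partial_{jj'}\chi|=O(\theta/\varrho^2).$$

Define $W=\Gamma\circ P+\chi\Delta$. Since $W-J=-(1-\chi)\Delta$, both $W-J$ and its gradient are $O(\theta)$. The gradient of $W$ is Lipschitz, and almost everywhere
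$$\nabla^2W=(1-\chi)\nabla^2(\Gamma\circ P)+\chi\nabla^2J+\nabla\chi\,\nabla\Delta^{\mathsf T}+\nabla\Delta\,\nabla\chi^{\mathsf T}+\Delta\nabla^2\chi .$$
The entries of the first term are at most $O(r^2)$, because $P$ is nonnegative. Those of the second term are nonpositive. Those of the remaining terms are $O(\theta)$. We can thus fix $\theta$ so that
$$|W-J|,\quad|\partial_jW-\partial_jJ|,\quad\partial_{jj'}W\quad\text{are all at most }\epsilon\nu_0^2/16 .$$

**The correction.** Set $\hat J=(1-\epsilon)W+\epsilon R(\sum_j\nu_jy_j)$. On $[0,2]$ we have $R\in[\frac14,\frac58]$, $R'\in[\frac18,\frac14]$ and $R''=-\frac1{16}$. Consequently,
$$0\le\hat J-(1-\epsilon)J\le\epsilon,\qquad0\le\partial_j\hat J-(1-\epsilon)\partial_jJ\le\tfrac12\epsilon\nu_j,\qquad\partial_{jj'}\hat J\le0\ \text{ a.e.}$$
The first relation gives $0\le\hat J\le1$ and $|\hat J-J|\le\epsilon$. The second preserves monotonicity and bounds the weighted gradient norm by $1-\epsilon+\epsilon/\sqrt2\le1$. The third gives DR-submodularity, because $\nabla\hat J$ is Lipschitz.

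Since $\theta$ is fixed and $\mathcal G$ is finite, the smoothness constant has a uniform bound $\kappa$. Finally, (4) holds because $\chi=0$ for $\varrho\le r$. $\square$

### B.2 Progress of the Lyapunov Function

*Proof of Lemma 5.* Note that $|s_{ca}(u)|\le\sum_i\mu_i|u_i|\le\|u\|$. If $\mathbf 1$ is informative, there is nothing to prove.

Suppose next that $|s_{ca}(\nabla_\mu\tilde F(w))|>2\gamma$ for some $w\in\mathcal W$, $c$ and $a$. The bias is at most $\gamma/2$. By Chebyshev's inequality, the probe for $w$ is within $\gamma$ of $\nabla_\mu\tilde F(w)$, except with probability $16(1+\sigma^2)/(N_1\gamma^2)\le\epsilon/H$. Such a probe is informative.

We may therefore assume that, for all $c$, $a$ and $w\in\mathcal W$,
$$|s_{ca}(\mathbf 1)|\le\gamma,\qquad|s_{ca}(\nabla_\mu\tilde F(w))|\le2\gamma. \tag{7}$$
We will construct a valid input $G'$ that has a large value at $x^*$, but agrees with a low-valued surrogate near every uninformative point. This forces $\mathcal A$ to visit informative points.

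**Step 1: reduction to bounded dimension.** Put $\psi=q+(1-\epsilon^2)(\phi-p)$. Its rows are probability vectors, and $\psi\ge(1-\epsilon^2)\phi$.

Fix $t<\ell$. For $c\in\mathcal P_t$, write $q_{ca}$ for the common value of $q_{ia}$ on $c$. On $I=\mathcal P_t\times V$ define
$$\nu_{ca}=(\mu(c)+\tau)q_{ca},\qquad\nu'_{ca}=\sum_{i\in c}\mu_i\psi_{ia}=\mu(c)q_{ca}+(1-\epsilon^2)s_{ca}(\mathbf 1).$$
Then $\nu_{ca}\ge\nu_0$, $\sum\nu'_{ca}=1$ and $\sum\nu_{ca}\le1+\epsilon^2$. By (7) and $\gamma\le\nu_0\le\tau q_{ca}$, we also have $\nu'\le\nu$.

Define linear maps by
$$(S_ty)_i=\sum_a\psi_{ia}y_{ca}\quad(i\in c),\qquad(A_tx)_{ca}=\frac1{\nu_{ca}}\sum_{i\in c}\mu_i\psi_{ia}x_i,\qquad(P_ty)_{ca}=\sum_{a'}q_{ca'}y_{ca'} .$$
They are nonnegative and map cubes into cubes. Jensen's inequality gives $\|S_ty\|^2\le\sum\nu'_{ca}y_{ca}^2\le\|y\|_\nu^2$. The map $A_t$ is the adjoint of $S_t$, and $P_t$ is $\nu$-weighted averaging over the sets $\{c\}\times V$. Hence all three maps are admissible. Direct substitution gives
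$$P_tA_t=\bar A_t,\qquad(A_tx-\bar A_tx)_{ca}=\frac{(1-\epsilon^2)s_{ca}(x)}{\nu_{ca}},\qquad\sum_{c,a}\nu_{ca}(A_tx)_{ca}=\langle\mathbf 1,x\rangle. \tag{8}$$

**Step 2: flattening.** Let $J_t=\tilde F\circ S_t\in\mathcal F_\nu$. The rows of $S_t$ sum to one, so (1) shows that $\nabla J_t$ is $(2/\epsilon)$-Lipschitz in $\|\cdot\|_2$.

If $y=P_ty$, then $x=S_ty$ is a step vector of $\mathcal P_t$, and
$$\partial_{ca}(J_t-J_t\circ P_t)(y)=\sum_{i\in c}(\psi_{ia}-q_{ca})\,\partial_i\tilde F(x)=(1-\epsilon^2)s_{ca}(\nabla_\mu\tilde F(x)).$$
Choose $w\in\mathcal W$ with $\|w-x\|_\infty\le\gamma$. By (1) and (7), this derivative has absolute value at most $2\gamma+2\gamma/\epsilon\le3\gamma/\epsilon$. The choice (5) now gives (3).

Apply Lemma 4 to obtain $\hat J_t$ and $\Gamma_t$. Define
$$G'(x)=\frac1\ell\sum_{t<\ell}\hat J_t(A_tx),\qquad G(x)=\frac1\ell\sum_{t<\ell}\hat J_t(\bar A_tx).$$
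Both functions belong to $\mathcal F_\mu^\kappa$, and both are monotone if $F$ is. By (4) and (8), $G$ is one of the surrogates (6).

Let $B$ be the set of informative points of the cube. For $x\notin B$, equations (8) and (5) give
$$\|A_tx-P_tA_tx\|_2\le\gamma\sqrt{n_0}/\nu_0<r\qquad\text{for every }t.$$
Hence $G'=G$ near $x$.

**Step 3: $G'$ is large at $x^*$.** Let $e\in[0,1]^I$ be given by $e_{ca}=a$. Since $\psi\ge(1-\epsilon^2)\phi$, we have $\sum_a\psi_{ia}(x_i^*-a)^2\le2\epsilon^2$ for every $i$. Jensen's inequality gives $\|S_te-x^*\|^2\le2\epsilon^2$.

The entry $(A_tx^*)_{ca}$ is an average of entries of $x^*$ and of zero, with weight $1-\nu'_{ca}/\nu_{ca}$ on zero. Applying Jensen's inequality again,
$$\|A_tx^*-e\|_\nu^2\le\sum_{i,a}\mu_i\psi_{ia}(x_i^*-a)^2+\sum_{c,a}(\nu_{ca}-\nu'_{ca})\le3\epsilon^2 .$$
Thus $\|S_tA_tx^*-x^*\|\le4\epsilon$, and
$$G'(x^*)\ge\tilde F(x^*)-5\epsilon\ge\mathrm{OPT}-6\epsilon. \tag{9}$$

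**Step 4: $G$ is small on $\mathcal C$.** Let $v$ be the largest value of $\tilde F$ among the candidates recorded at $p$. By hypothesis, $v<\alpha\,\mathrm{OPT}-\rho-13\epsilon$.

Fix $x\in\mathcal C$. On a part $c$, the vector $S_t\bar A_tx$ equals $\Pi_tx$ multiplied by $\mu(c)/(\mu(c)+\tau)$. Therefore
$$\|S_t\bar A_tx-\Pi_tx\|^2\le\sum_c\frac{\mu(c)\tau^2}{(\mu(c)+\tau)^2}\le k\tau=\epsilon^2 .$$
Some $w\in\mathcal W$ lies within $\gamma$ of $\Pi_tx$. The candidate $\operatorname{proj}_{\mathcal C}(w)$ is then within $\operatorname{dist}(\Pi_tx,\mathcal C)+2\gamma$ of $\Pi_tx$. Since $\tilde F$ is $1$-Lipschitz, (2) yields
$$G(x)\le\epsilon+\frac1\ell\sum_{t<\ell}\tilde F(S_t\bar A_tx)\le v+5\epsilon+2\gamma<\alpha\,\mathrm{OPT}-\rho-7\epsilon. \tag{10}$$

**Step 5: the trace meets $B$.** By (9), the output of $\mathcal A$ on $G'$ has expected value at least $\alpha\,\mathrm{OPT}-\rho-6\epsilon$. Comparing this with (10) through Lemma 2 gives
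$$\lambda_G(B)\ge\frac{\epsilon^2}{4(T+1)^2}.$$
The $N_2$ samples from $\lambda_G$ all miss $B$ with probability at most $e^{-H/\epsilon}\le\epsilon/H$. $\square$

## C DETAILED PROOFS FOR SECTION 4

### C.1 Euclidean Bias and Noise

*Proof of Theorem 2.* We assume $\epsilon\le1/2$ and prove both bounds with $O(\epsilon)$ in place of $\epsilon$.

Because $\mu_i\le1$, every member of $\mathcal F_\mu^K$ is $1$-Lipschitz and $K$-smooth in the Euclidean norm. Theorem 1 is therefore available for every $\mu$. We choose $\mu$ from the gradients at $\mathbf 0$ and $\mathbf 1$. These bound all other gradients coordinatewise, a fact also used by Chen et al. (2026).

**(a)** Scale so that $L_0=1$. Put $w_i=|\partial_iF(\mathbf 0)|+|\partial_iF(\mathbf 1)|$. Then $|\partial_iF|\le w_i$ and $\|w\|_2\le2$. For large $K$, averaging $O((1+\sigma^2)\epsilon^{-3})$ queries gives $\hat w\ge0$ with $\|\hat w-w\|_2\le\epsilon$, except with probability $\epsilon$. Feasible values differ by at most $\sqrt{D_1}$, so this failure costs at most $\epsilon\sqrt{D_1}$.

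Let $U$ contain the indices of the $n=\min\{d,\lceil D_1/\epsilon^2\rceil\}$ largest entries of $\hat w$. Then $\hat w_i\le3\epsilon/\sqrt{D_1}$ for $i\notin U$. Fix $z\in\mathcal C$, and obtain $F_1$ from $F$ by freezing the coordinates outside $U$ at their values in $z$. For $x\in\mathcal C$,
$$|F_1(x)-F(x)|\le\sum_{i\notin U}w_i|x_i-z_i|\le\frac{3\epsilon}{\sqrt{D_1}}\|x-z\|_1+\epsilon\|x-z\|_2\le4\epsilon\sqrt{D_1}.$$

Let $\mu$ be the average of the uniform distributions on $U$ and on $[d]$. Then $F_2=(F_1-\min F_1)/\sqrt{2n}$ lies in $\mathcal F_\mu$. We simulate its oracle by discarding the coordinates outside $U$ and rescaling. The weighted bias is at most $1/K$, and the weighted variance is at most $\sigma^2$. The unknown shift $\min F_1\ge0$ does not affect gradients, and adding it back preserves the guarantee because $\alpha\le1$.

Apply Theorem 1 with accuracy $\epsilon^2$, taking $K\ge\epsilon^{-2}$. Since $\sqrt{2n}\le2\sqrt{D_1}/\epsilon$, the total loss is $O(\epsilon\sqrt{D_1})$.

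**(b)** Scale so that $\Lambda=1$. We use the following standard inequality for $\lambda\in(0,1)$:
$$x\ge\lambda y\ \text{ and }\ \mathbf 1-x\ge\lambda(\mathbf 1-y)\quad\Longrightarrow\quad F(x)\ge\lambda^2F(y). \tag{11}$$
Indeed, $u=x\vee y$ can be written as $\lambda y+(1-\lambda)y'$ with $y\le y'\le\mathbf 1$. Likewise $x=\lambda u+(1-\lambda)u'$ with $\mathbf 0\le u'\le u$. Concavity on these two segments and nonnegativity give (11).

In particular, $\max F\le\zeta^{-2}F(z)\le\zeta^{-2}$. As in Aggarwal & Du (2026), contract toward the interior point by setting $F_1(x)=F((1-\epsilon)x+\epsilon z)$. By (11), $F_1\ge(1-2\epsilon)F$.

Consider a point of $[\epsilon\zeta,1-\epsilon\zeta]^d$. Move by $\epsilon\zeta$ downward in all coordinates with a positive derivative, or upward in all coordinates with a negative derivative. Concavity and nonnegativity show that $\|\nabla F\|_1\le2/(\epsilon\zeta^3)$ at this point. Thus $w_i=|\partial_iF_1(\mathbf 0)|+|\partial_iF_1(\mathbf 1)|$ satisfies $\|w\|_1\le4/(\epsilon\zeta^3)$.

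With $O((1+d\sigma^2)/\epsilon)$ queries we obtain $\hat w\ge0$ with $\|\hat w-w\|_2\le d^{-1/2}$, except with probability $\epsilon$. Put
$$Z=1+\|\hat w\|_1,\qquad Z_0=\frac6{\epsilon\zeta^3},\qquad\mu_i=\frac{\hat w_i+1/d}{Z}.$$
When the estimate succeeds, $Z\le Z_0$ and
$$\sum_i\frac{w_i^2}{\mu_i}\le2Z\|\hat w\|_1+2Zd\|w-\hat w\|_2^2\le2Z^2.$$
Hence $F_1/(2Z_0)\in\mathcal F_\mu$. Since $\mu_i\ge1/(Zd)$, its oracle has weighted bias at most $1/K$ and weighted variance at most $d\sigma^2$.

Apply Theorem 1 with accuracy $\epsilon/(2Z_0)$, taking $K\ge2Z_0/\epsilon$. If it returns $X$, output the feasible point $(1-\epsilon)X+\epsilon z$. The total loss is $O(\epsilon)$.

All transformations in both parts preserve monotonicity. $\square$

### C.2 Non-Convex Constraints

*Proof of Theorem 3.* On four variables, take the weights $\nu=\frac12(\omega,1-\omega,\omega,1-\omega)$ and the function
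$$J(y)=\nu_1y_1(1-y_3)+\nu_2y_2(1-y_4).$$
This is a weighted form of the directed-cut instance of Vondrák (2013). Since $|\partial_jJ|\le\nu_j$, we have $J\in\mathcal F_\nu$.

Let $P$ average $(y_1,y_2)$ and $(y_3,y_4)$ with these weights. The gradients of $J$ and $J\circ P$ coincide whenever $y=Py$. Lemma 4 with $\epsilon=\omega^2/2$ therefore gives $r>0$ and $\hat J\in\mathcal F_\nu$ with
$$|\hat J-J|\le\omega^2/2,\qquad\hat J(y)=\hat J(Py)\quad\text{when }\|y-Py\|_2\le r .$$

Let $m\ge1/\omega$ be even. Let $n$ be the least multiple of $1/\omega$ with $8e^{-\omega nr^2/2}\le m^{-2}$. There are $m$ blocks, each consisting of two rows of $n$ coordinates. Thus $n=\Theta_\omega(\log m)$ and $d=2mn$. Set
$$\mathcal C=\mathcal C_0^m,\qquad\mathcal C_0=\{\mathbf 0\}\cup\{(\mathbf 1_U,\mathbf 1-\mathbf 1_U):U\subseteq[n],\ |U|=\omega n\}.$$

**(a)** The restriction $f$ of the objective to $\{0,1\}^d$ is a nonnegative submodular set function. Start from the empty set and visit $m/2$ blocks, chosen in uniformly random order. In each visited block, add the best option from $\mathcal C_0$. This takes at most $m2^n=d^{O_\omega(1)}$ queries.

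Let $X_j$ be the set after $j$ visits, and let $O$ be optimal. Let $Y_j$ agree with $X_j$ on the visited blocks and with $O$ elsewhere. Both the empty option and the option used by $O$ are available in the next block. By submodularity, the conditional expected gain of the next visit is at least $(f(Y_j)-f(X_j))/m$.

For a submodular $f$ and any random set $Y$, the convex-closure property of the Lovász extension (Lovász, 1983) gives
$$\mathbb Ef(Y)\ge\int_0^1f(\{i:\Pr[i\in Y]>s\})\,ds .$$
Each coordinate of $Y_j$ differs from that of $O$ with probability at most $j/m$. The set in the integrand is thus $O$ for $j/m<s<1-j/m$, so $\mathbb Ef(Y_j)\ge(1-2j/m)f(O)$.

Put $v=\mathbb Ef(X_{m/2})$. The values $f(X_j)$ never decrease, and hence
$$v\ge\frac1m\sum_{j<m/2}\big((1-2j/m)f(O)-v\big)\ge\frac{f(O)}4-\frac v2 .$$
Therefore $v\ge f(O)/6$.

**(b)** For a block vector $x$, let $A_Ux\in[0,1]^4$ list the averages of its first row on $U$ and off $U$, followed by the same two averages of its second row. The map $A_U$ is admissible, and $\bar A=PA_U$ does not depend on $U$.

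Choose $U_1,\dots,U_m$ independently and uniformly among the sets of size $\omega n$. Writing $x^j$ for the $j$-th block of $x$, define
$$F(x)=\frac1m\sum_{j=1}^m\hat J(A_{U_j}x^j),\qquad\bar F(x)=\frac1m\sum_{j=1}^m\hat J(\bar Ax^j).$$
Both functions lie in $\mathcal F_\mu$. The feasible point with blocks $(\mathbf 1_{U_j},\mathbf 1-\mathbf 1_{U_j})$ has $F\ge\omega/2-\omega^2/2\ge\omega/4$. For $x^j\in\mathcal C_0$, the value $J(\bar Ax^j)$ is $0$ or $\omega^2/2$. Hence $\bar F\le\omega^2$ on $\mathcal C$.

Call block $j$ *visible* at $x$ if $\|A_{U_j}x^j-\bar Ax^j\|_2\ge r$. This requires one of the four averages to deviate from its mean by at least $r/2$. An average of $s$ numbers from $[0,1]$, sampled without replacement, deviates by at least $t$ with probability at most $2e^{-2st^2}$ (Hoeffding, 1963). So at a fixed $x$, each block is visible with probability at most $m^{-2}$. By independence, at least $t$ blocks are visible with probability at most $\binom mt m^{-2t}\le m^{-t}$.

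An invisible block contributes the same gradient to $F$ and $\bar F$. If $t$ blocks are visible, then
$$\|\nabla_\mu F(x)-\nabla_\mu\bar F(x)\|\le2\sqrt{t/m}.$$
Let the oracle return $\nabla_\mu\bar F(x)$ when at most $\eta^2m/4$ blocks are visible, and $\nabla_\mu F(x)$ otherwise. It has no noise, and its bias is at most $\eta$.

Fix the coins of an $N$-query algorithm. Its run with the answers $\nabla_\mu\bar F$ is independent of the sets $U_j$. The actual run differs from this run with probability at most $Nm^{-\eta^2m/4}$. At the output of the reference run, the expected fraction of visible blocks is at most $m^{-2}$. Averaging over the coins and the sets gives
$$\mathbb EF(X)\le\omega^2+m^{-2}+Nm^{-\eta^2m/4}.$$
Choose $\beta=\beta(\omega)>0$ with $\beta d\le(m\ln m)/4$ for all permitted $m$. For $N\le\omega^2e^{\beta\eta^2d}$, the right side is at most $3\omega^2$. Some fixed choice of $U_1,\dots,U_m$ then satisfies the claim. $\square$
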